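# The Number of Experiments in Nonparametric Causal Discovery with Hidden Confounding and Its Tight Tradeoff with Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many experiments, meaning distinct intervention values, are needed to decide whether two dependent continuous variables are related by $A\to B$, by $B\to A$, or through a hidden confounder. When the mutual information exceeds $\epsilon$, the algorithms of Jamshidi, Akbari and Kiyavash (2025) use order $\epsilon^{-1}\log^2(1/\epsilon)$ experiments. For $d$-dimensional variables with a $\beta$-Hölder joint density bounded away from zero, we determine up to constants the tradeoff between the number $K$ of experiments per variable and the number of observational samples. Let $K_*=\epsilon^{-d/(2\beta+d)}$. If $K\ge CK_*$, no observational data are needed. If $1\le K\le cK_*$, then
$$\Theta\left(\frac{(K\epsilon)^{-1-3d/(4\beta)}}{\sqrt{\log(K_*/K)}}\right)$$
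observational samples are necessary and sufficient. The lower bound holds for adaptive algorithms that learn each chosen interventional distribution exactly. If only the marginal and interventional densities are smooth, order $1/\epsilon$ experiments are necessary for every finite observational sample size.

## 1 Introduction

Suppose that $A$ and $B$ are dependent, and that the explanation is one of $A\to B$, $B\to A$ and $A\gets U\to B$, with $U$ hidden. To check the first explanation, we can fix $A$ at a value $a$ and see whether the distribution of $B$ changes. But at which value? A continuous cause may act only on a small part of its range, and an intervention elsewhere shows nothing, however often it is repeated.

Jamshidi, Akbari and Kiyavash (2025), henceforth JAK, gave finite-sample guarantees for this problem. For $d$-dimensional variables with $\beta$-Hölder densities and mutual information above $\epsilon$, their algorithms use $O(\epsilon^{-\tau})$ samples, where $\tau=\max\{2,1+d/(2\beta)\}$. They draw intervention values from the marginal of $A$, and the loop lengths in their algorithms add up to $\Theta(\epsilon^{-1}\log^2(1/\epsilon))$ distinct values.

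We call each distinct value an *experiment*. Preparing a new dose or a new machine configuration can cost much more than repeating a measurement. Observational data cannot identify the structure, but they can indicate where to intervene. We determine how many experiments they can save.

**Contributions.** For simplicity, we state the results here for equal dimensions and constant error probability. The theorems allow unequal dimensions, unequal smoothness and small error probabilities.

(i) We prove that an algorithm with $K\le cK_*$ experiments needs $\Omega\big((K\epsilon)^{-1-3d/(4\beta)}/\sqrt{\log(K_*/K)}\big)$ observational samples. Without smoothness in the cause, we prove that $\Omega(1/\epsilon)$ experiments are needed.

(ii) We give algorithms matching both bounds, including the logarithm, and show that $O(K_*)$ experiments suffice without observational data. They all use $O(\epsilon^{-1-d/(4\beta)})$ interventional samples, which is polynomially fewer than $\epsilon^{-\tau}$.

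(iii) We deduce that, with the $\Theta(\epsilon^{-\tau})$ observational samples used by JAK, two experiments in total identify the structure if $\beta\ge 3d/4$. If $\beta<3d/4$, polynomially many are necessary, and we find their exact order.

**Outline of the paper.** Section 2 fixes the model and collects two standard tools. Section 3 proves the lower bounds, and Section 4 gives the matching algorithms. Appendix A contains the remaining proofs.

### 1.1 Related Work

Classical bounds on the number of experiments count sets of intervention targets and assume exact distributions (Eberhardt et al., 2005). The choice of intervention *values* for continuous variables has been approached by Bayesian optimization (von Kügelgen et al., 2019; Wang et al., 2024). We know of no earlier minimax result on how many values are needed.

**Sample complexity of causal discovery.** Besides JAK, the closest work is that of Acharya et al. (2023). For finite domains, they trade observational samples against interventional *samples*. Gerber and Polyanskiy (2022) study a tradeoff between two sample sizes in likelihood-free testing. Diakonikolas and Kane (2016) test whether a collection of distributions are all equal by querying its members, again counting samples. Lower bounds on samples do not answer our question, since we allow unlimited samples from each experiment.

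**Techniques.** The threshold $K_*$ is analogous to the complexity of randomized integration of smooth functions. There, lower bounds come from hidden bumps, an argument going back to Bakhvalov (see Kunsch and Rudolf, 2018). We combine hidden bumps with Ingster's random-sign mixtures (Ingster and Suslina, 2003). The usual second moment of the likelihood ratio does not give our bound, and we use moments of order $\log(K_*/K)$.

Our first algorithm is a variant of the work investment strategy of Levin (1985), which JAK also use. Our second screens locations before measuring them, as in adaptive sensing (Haupt et al., 2011). It operates at a sample size where no individual location need be classifiable.

## 2 Background

**Definition 1 (Hölder class).** For $s>0$, let $r_s$ be the largest integer strictly below $s$. A function on a unit cube belongs to $\Sigma(s,L)$ if its partial derivatives of orders $0,\dots,r_s$ are bounded by $L$, and those of order $r_s$ are $(s-r_s)$-Hölder with constant $L$. The class $\Sigma(0,L)$ consists of the measurable functions bounded by $L$.

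Throughout, $A\in[0,1]^{d_A}$ and $B\in[0,1]^{d_B}$. We fix $\alpha\ge0$, $\beta>0$, $L\ge2$, and a number $R\ge 2$ that will delimit the range of error probabilities. Constants may depend on these six parameters, and $\epsilon$ is assumed smaller than such a constant. Put
$$\gamma=1+\frac{d_B}{4\beta}.$$

Our first tool is closeness testing at the known minimax rate (see Arias-Castro et al., 2018). The second is a consequence of the Remez inequality. Appendix A gives short proofs of both.

**Proposition 2 (Closeness test).** Let $f_1,f_2\in\Sigma(\beta,L^2)$ be densities on $[0,1]^{d_B}$, let $0<u=O(1)$, and let $\delta'\le1/3$. There is a test $CT(u,\delta')$ that uses $O(u^{-\gamma}\log(1/\delta'))$ samples from each density. With probability at least $1-\delta'$, it accepts if $f_1=f_2$ and rejects if $\|f_1-f_2\|_2^2\ge u$.

**Lemma 3 (Large values are not isolated).** Let $\alpha>0$ and $0<\theta\le1/2$. There is $\Lambda=\Lambda(\theta)\ge1$ with the following property. Suppose $f(\cdot,b)\in\Sigma(\alpha,2L^3)$ for all $b$, and put $F(a)=\|f(a,\cdot)\|_2^2$. Let $Q$ be a cube of side $h$ with $\sup_QF\ge\Lambda h^{2\alpha}$. Then $F\ge\Lambda^{-1}\sup_QF$ holds

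(a) on at least a fraction $1-\theta$ of $Q$, and

(b) at one or more of the centers of the $(r_\alpha+1)^{d_A}$ equal subcubes of $Q$.

### 2.1 Causal preliminaries

Let $p$ be the observational density of $(A,B)$, with marginals $p_A$ and $p_B$.

**Assumption 1.** We have $p\ge1/L$. Moreover, $p(\cdot,b)\in\Sigma(\alpha,L)$ and $p(a,\cdot)\in\Sigma(\beta,L)$ for all $a,b$.

**Assumption 2.** $D_{\rm KL}(p\,\|\,p_A\otimes p_B)>\epsilon$.

Write $P_a$ for the law of $B$ under $do(A=a)$. If $A\to B$, its density is $p(\cdot\mid a)$. Under the other two structures, its density is $p_B$. In all cases the density lies in $\Sigma(\beta,L^2)$. Interventions on $B$ are described symmetrically. Every $p$ is compatible with all three structures. For the confounded one, let $U\sim p$ and let $A,B$ be its two components.

A *$(K,n,\delta)$-test* receives $n$ independent samples from $p$ and samples from $P_a$ for at most $K$ distinct, adaptively chosen values $a$. It may also intervene freely on $B$. It must decide whether $A\to B$ with error probability at most $\delta$, for every structure and every $p$ satisfying Assumptions 1 and 2. A trial that assigns different values to different units counts as one experiment per value.

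Let $n^*(K,\epsilon,\delta)$ be the least $n$ for which such a test exists, or $\infty$ if there is none. We always take $\delta\le1/3$ and write
$$\ell=\log\frac1\delta,\qquad K_*=\Big(\frac\ell\epsilon\Big)^{\frac{d_A}{2\alpha+d_A}}.$$
For $\alpha>0$, we also write
$$\kappa=1+\frac{d_A}{2\alpha}+\frac{d_B}{4\beta},\qquad \Psi(K)=\frac{(K\epsilon/\ell)^{-\kappa}}{\sqrt{\log(K_*/K)}}.$$
For $\alpha>0$ and $K\le K_*$, the definition of $K_*$ gives
$$\Big(\frac{K\epsilon}{\ell}\Big)^{-\frac{d_A}{2\alpha}}=K\Big(\frac{K_*}K\Big)^{1+\frac{d_A}{2\alpha}},\qquad \frac{K\epsilon}\ell\le\epsilon^{\frac{2\alpha}{2\alpha+d_A}}.\tag{1}$$

## 3 Lower Bounds for Tests with Few Experiments

**Theorem 4 (Lower bound).** There is a constant $c>0$ such that the following hold, even if each experiment reveals $P_a$ exactly.

(a) If $\alpha>0$ and $\ell/R\le K\le cK_*$, then $n^*(K,\epsilon,\delta)\ge c\,\Psi(K)$.

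(b) If $\alpha=0$ and $K\le c\,\ell/\epsilon$, then $n^*(K,\epsilon,\delta)=\infty$.

For a fixed $\delta$ we can take $R\ge\ell$, so part (a) includes $K=1$.

**Remark 5.** The analysis of JAK uses smoothness only for marginal and interventional densities. In the instances that prove part (b), all of these densities are $\beta$-Hölder and at least $1/2$. Under those conditions alone, only logarithmic factors can be removed from their number of experiments. Part (a) with $\alpha=\beta$ covers the case in which the joint density is also smooth.

### 3.1 The Hard Instances

Choose nonzero smooth functions $\varphi$ and $\chi$, compactly supported in $(0,1)^{d_A}$ and $(0,1)^{d_B}$, with integral zero and absolute value at most one. Put $b_0=\|\varphi\|_2^2\|\chi\|_2^2$. Split the domains of $A$ and $B$ into equal cubes $Q_1,\dots,Q_M$ and $Q'_1,\dots,Q'_k$. Let $\varphi_i$ and $\chi_j$ be the copies of $\varphi$ and $\chi$ on these cubes, with unchanged height. Define
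$$p(a,b)=1+\sqrt\eta\sum_{i=1}^M\sum_{j=1}^kz_i\,\xi_{ij}\,\varphi_i(a)\chi_j(b),\tag{2}$$
where the $z_i$ are Bernoulli$(\rho)$ variables, the $\xi_{ij}$ are uniform signs, and all are independent.

Both marginals are uniform. The bumps have disjoint supports, so by scaling, Assumption 1 holds provided that
$$\eta\le\tfrac14,\qquad k\le c_0\,\eta^{-d_B/(2\beta)},\qquad M\le c_0\,\eta^{-d_A/(2\alpha)}\tag{3}$$
for a small constant $c_0$. When $\alpha=0$, there is no restriction on $M$. Since $(1+x)\log(1+x)\ge x+x^2/3$ for $|x|\le1/2$,
$$D_{\rm KL}(p\,\|\,p_A\otimes p_B)\ge\frac{b_0\eta}{3M}\sum_iz_i.\tag{4}$$

Let the observational data be a Poisson process of intensity $Np$, and put $\lambda=N/(Mk)$. Consider the data in the strip $Q_i\times[0,1]^{d_B}$. Let $\mathcal L_i$ be their likelihood ratio for $z_i=1$, averaged over the signs, against $z_i=0$.

**Lemma 6.** Assume (3), $\rho\le1/2$, $\rho\eta=7\epsilon/b_0$ and $\min\{\rho M,N\}\ge32\ell$. If a $(K,n,\delta)$-test exists with $n\le N/2$, then there is a random set $I\subseteq[M]$ with $|I|\le K$ and
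$$\mathbb E\exp\Big(-2\rho\sum_{i\in I}\mathcal L_i\Big)<\delta^{1/4}.$$

*Proof.* Order the Poisson points at random and give the first $n$ to the test. Answer every intervention according to the uniform distribution. Let $I$ index the cubes in which the test intervenes on $A$, with $I=\emptyset$ if there are fewer than $n$ points.

This is exactly the run of the test under $A\gets U\to B$. Under $A\to B$, the answers are also uniform, except for interventions on $A$ in a cube with $z_i=1$. We can therefore couple the two runs so that they coincide on the event $E=\{z_i=0\text{ for all }i\in I\}$. Whenever the runs coincide, one of them is wrong.

By Chernoff bounds, the probability of fewer than $n$ points is at most $e^{-N/8}\le\delta^4$. Likewise, $\Pr(\sum_iz_i<\rho M/2)\le e^{-\rho M/8}\le\delta^4$. Outside the latter event, (4) gives Assumption 2. Hence
$$\Pr(E)\le2\delta+2\delta^4<\delta^{1/4},$$
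where the last step uses $\delta\le1/3$.

The set $I$ depends only on the observational data and on independent randomness. Given these, the $z_i$ are independent, and $z_i=0$ has probability $(1+\frac{\rho}{1-\rho}\mathcal L_i)^{-1}\ge e^{-2\rho\mathcal L_i}$. Thus $\Pr(E)\ge\mathbb E\exp(-2\rho\sum_{i\in I}\mathcal L_i)$. ∎

A successful test must therefore find $K$ strips with unusually large likelihood ratios. The next lemma limits how large they can be. Write $\mathbb E_0$ for expectation given $z_i=0$.

**Lemma 7 (High moments).** If $m\ge2$ is an integer and $m^2\eta\max\{1,\lambda\}\le1$, then $\mathbb E_0\mathcal L_i^m\le\exp(k\lambda^2\eta^2m^2)$.

*Proof.* The ratio $\mathcal L_i$ is a product of $k$ independent factors, one for each cell $Q_i\times Q'_j$. Rescale a cell to the unit cube and put $v=\sqrt\eta\,\varphi\otimes\chi$. Its factor is $\mathbb E_\xi\prod_x(1+\xi v(x))$, where $x$ ranges over a Poisson process of intensity $\lambda$.

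Introduce independent uniform signs $\xi_1,\dots,\xi_m$. By the generating functional of the Poisson process, the $m$th moment of the factor is $\mathbb Ee^{\lambda H}$, where
$$H=\int\Big(\prod_{r=1}^m(1+\xi_rv)-1\Big)=\sum_{S\subseteq[m],\,|S|\ge2}\Big(\prod_{r\in S}\xi_r\Big)\int v^{|S|}.$$
In particular, $\mathbb EH=0$. We use $|v|\le\sqrt\eta$, orthogonality of the sign products, and $e^x\le1+x+x^2$ for $|x|\le1$. These give
$$|H|\le\sum_{r\ge2}\frac{(m\sqrt\eta)^r}{r!}\le m^2\eta,\qquad \mathbb EH^2\le\sum_{r\ge2}\binom mr\eta^r\le m^2\eta^2.$$
Hence $|\lambda H|\le1$ and $\mathbb Ee^{\lambda H}\le1+\lambda^2m^2\eta^2$. Multiplying over the $k$ cells proves the claim. ∎

### 3.2 Proof of Theorem 4

**Part (a).** Set
$$\rho=\min\Big\{\frac1{60},\frac1{2R}\Big\}\frac\ell K\le\frac12,\qquad\eta=\frac{7\epsilon}{b_0\rho}\asymp\frac{K\epsilon}\ell.$$
By (1), $\eta$ is small when $\epsilon$ is small. Take the finest partitions allowed by (3). Then (1) gives $M/K\asymp(K_*/K)^{1+d_A/(2\alpha)}$, so $\rho M\ge32\ell$ if $c$ is small enough. Put
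$$q=\lceil\log(M/K)\rceil\asymp\log(K_*/K),\qquad\lambda=\frac1{2\eta\sqrt{kq}},\qquad N=Mk\lambda\asymp\Psi(K).$$
We have $2\le q=O(\log(1/\eta))$, while $k$ grows as a power of $1/\eta$. For small $\epsilon$, Lemma 7 therefore applies to every integer $m$ with $2\le m\le2q$, and $N\ge M\ge32\ell$. Consequently,
$$\mathbb E\mathcal L_i^q=(1-\rho)\,\mathbb E_0\mathcal L_i^q+\rho\,\mathbb E_0\mathcal L_i^{q+1}\le\exp(4k\lambda^2\eta^2q^2)=e^q.$$
For any random set $I$ of size at most $K$, the Hölder and Jensen inequalities give
$$\mathbb E\sum_{i\in I}\mathcal L_i\le K^{1-1/q}\Big(\sum_{i=1}^M\mathbb E\mathcal L_i^q\Big)^{1/q}\le eK(M/K)^{1/q}\le e^2K.$$
By Jensen's inequality again,
$$\mathbb E\exp\Big(-2\rho\sum_{i\in I}\mathcal L_i\Big)\ge\exp(-2e^2\ell/60)\ge\delta^{1/4}.$$
Lemma 6 now rules out $n\le N/2$.

**Part (b).** Take $k=1$, a constant $\eta$ satisfying (3), and $\rho=7\epsilon/(b_0\eta)$. Fix any $n$, put $N=\max\{2n,32\ell\}$, and let $M$ grow. With probability at least $1-N^2/M$, no strip contains two points. In that case every $\mathcal L_i$ equals $1$, because the sign averages out.

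If $K\le\ell/(10\rho)$, the expectation in Lemma 6 is therefore at least $(1-N^2/M)\delta^{1/5}$. For large $M$ this exceeds $\delta^{1/4}$, and $\rho M\ge32\ell$. So no test exists. ∎

## 4 Determining Causal Relationships with Few Experiments

Our algorithms run closeness tests and output $A\to B$ if any test rejects. When $A\not\to B$, all the compared distributions are equal. The main task is thus to find an informative value when $A\to B$.

Fix any reference value $a_0$, and define
$$\Delta(a)=\|p(\cdot\mid a)-p_B\|_2^2,\qquad D(a)=\|p(\cdot\mid a)-p(\cdot\mid a_0)\|_2^2.$$
The KL divergence in Assumption 2 is at most the corresponding $\chi^2$ divergence, which is at most $L\,\mathbb E\Delta(A)$. Also, $\mathbb E\,p(\cdot\mid A)=p_B$. Therefore
$$\mathbb E\Delta(A)\ge\epsilon/L,\qquad\mathbb ED(A)=\mathbb E\Delta(A)+\Delta(a_0)\ge\epsilon/L.\tag{5}$$

### 4.1 Testing for $A\to B$ from Experiments Alone

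Put $u_r=r\epsilon/(10L^2\ell)$.

> **Algorithm 1 (Blind search with parameter $K'$).**
> For $r=1,\dots,K'$, draw $a_r$ uniformly and run $CT(u_r,\delta/(8r^2))$ on $P_{a_r}$ and $P_{a_0}$. Return $A\to B$ if any test rejects.

The algorithm uses $K'+1$ experiments, and the error probabilities of its tests sum to less than $\delta/4$. We always have $K'=O(\ell/\epsilon)$, so $u_r=O(1)$. Since $\gamma>1$, the number of samples is
$$O\Big(\sum_ru_r^{-\gamma}\log(8r^2/\delta)\Big)=O(\ell^{1+\gamma}\epsilon^{-\gamma}).\tag{6}$$

**Lemma 8.** If $\int\min\{D,u_{K'}\}\ge\epsilon/(2L^2)$, then with probability at least $1-\delta^4$ some $r\le K'$ satisfies $D(a_r)\ge u_r$.

*Proof.* Pointwise, $\sum_{r\le K'}\mathbf 1\{D\ge u_r\}\ge\min\{D,u_{K'}\}/u_1-1$. Integrating gives $\sum_r\Pr(D(a_r)\ge u_r)\ge5\ell-1\ge4\ell$. These events are independent, so they all fail with probability at most $e^{-4\ell}$. ∎

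**Theorem 9 (No observational data).** For every $\alpha\ge0$ there is a $(K,0,\delta)$-test with $K=O(K_*)$ that uses $O(\ell^{1+\gamma}\epsilon^{-\gamma})$ interventional samples.

*Proof.* If $\sup D\le u_{K'}$, then (5) and $p_A\le L$ give the hypothesis of Lemma 8. We always have $D\le2L^2$. For $\alpha=0$, it thus suffices to run Algorithm 1 with $K'=\lceil20L^4\ell/\epsilon\rceil$.

For $\alpha>0$, run it with $K'=\lceil K_*\rceil$, and put $u=u_{K'}$. To cover the case $\sup D>u$, we add a deterministic grid. Let $\Lambda=\Lambda(1/2)$, and partition the domain of $A$ into cubes of side $h\asymp u^{1/(2\alpha)}$ with $\Lambda h^{2\alpha}\le u/L^2$. The centers in Lemma 3(b) form a set $\mathcal G$ of $O(u^{-d_A/(2\alpha)})=O(K_*)$ points. Compare each of them with $a_0$ using $CT\big(u/(\Lambda L^4),\delta/(4|\mathcal G|)\big)$.

Apply Lemma 3 to $f(a,b)=p(a,b)-p_A(a)p(b\mid a_0)$, for which $F=p_A^2D$. If $\sup D>u$, some cube has $\sup F\ge u/L^2$, so some grid point has $D\ge u/(\Lambda L^4)$. In either case, the total error probability is at most $\delta^4+\delta/2$. The grid uses $O(K_*u^{-\gamma}\log(K_*/\delta))$ samples, which is within the bound (6). ∎

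### 4.2 Testing for $A\to B$ with Experiments Guided by Observations

**Theorem 10 (Matching upper bound).** Let $\alpha>0$, $\delta\ge\epsilon^R$ and $\ell/R\le K\le K_*/2$. There is a $(K,n,\delta)$-test with $n=O(\Psi(K))$. It uses $O(\ell^{1+\gamma}\epsilon^{-\gamma})$ interventional samples and chooses all experiments before performing any of them.

The logarithmic gain has a simple source. A small shift $\mu$ in a Gaussian score multiplies its probability of exceeding $t$ by roughly $e^{t\mu}$. We only need one informative location, so we can afford a threshold $t\asymp\sqrt{\log(K_*/K)}$. Shifts of order $1/t$ are then enough.

We first isolate the case that blind search cannot handle. Call $p$ *$\eta$-concentrated* if
$$\mathbb E\big[\Delta(A)\mathbf 1\{\Delta(A)>\eta\}\big]\ge\epsilon/(18L).$$

**Lemma 11.** If $p$ is not $\eta$-concentrated, then $\eta>\epsilon/(2L)$ and $\int\min\{D,9\eta\}\ge\epsilon/(2L^2)$.

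The proof is in Appendix A.

**The scores.** Take equal cubes $Q_1,\dots,Q_M$ of side $h_A$ and $Q'_1,\dots,Q'_k$ of side $h_B$. Consider the functions that are polynomial on each cell $Q_i\times Q'_j$, of degree at most $r_\alpha$ in $a$ and at most $r_\beta$ in $b$. Let $\Pi=\Pi_A\Pi_B$ be the orthogonal projection onto this space. Put
$$g=p-p_A\otimes p_B,\qquad\mathcal E_i=M\int_{Q_i\times[0,1]^{d_B}}(\Pi g)^2.$$
The projections $\Pi_A$ and $\Pi_B$ are bounded in supremum norm, uniformly in the side lengths. The identity $g-\Pi g=(g-\Pi_Ag)+\Pi_A(g-\Pi_Bg)$ and Taylor's theorem give
$$\|g-\Pi g\|_\infty\le C(h_A^\alpha+h_B^\beta).\tag{7}$$

From observational data, form four independent Poisson processes: $X,X'$ of intensity $Np$, and $Y,Y'$ of intensity $Np_A\otimes p_B$. A point of $Y$ or $Y'$ combines the $A$ of one observation with the $B$ of another. Except with probability $2e^{-2N/3}$, this takes at most $12N$ observations. Put $\lambda=N/(Mk)$.

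Let $\phi_{ij}$ be a vector of basis polynomials for the cell $Q_i\times Q'_j$. We take them orthonormal for the uniform probability measure on the cell, and zero outside it. Both the length of this vector and its entries are bounded by a constant. Define
$$U_{ij}=\sum_{x\in X}\phi_{ij}(x)-\sum_{y\in Y}\phi_{ij}(y),\qquad\widehat\Gamma_{ij}=\sum_{x\in X\cup Y}\phi_{ij}(x)\phi_{ij}(x)^\top,$$
and define $U'_{ij}$ and $\widehat\Gamma'_{ij}$ from $X',Y'$ in the same way. The score of $Q_i$ is
$$S_i=\frac{\sum_j\langle U_{ij},U'_{ij}\rangle}{\max\big\{\sum_j\operatorname{tr}(\widehat\Gamma_{ij}\widehat\Gamma'_{ij}),\ L^{-4}k\lambda^2\big\}^{1/2}}.$$

**Lemma 12 (Gaussian approximation).** Suppose $\zeta:=(k\min\{1,\lambda^2\})^{-1/2}\le1$. There are numbers $\mu_i$ and a coupling with independent standard Gaussians $G_i$ such that
$$c\sqrt k\,\lambda\,\mathcal E_i\le\mu_i\le L^2\sqrt k\,\lambda\,\mathcal E_i,\qquad\mathbb E|S_i-\mu_i-G_i|\le C\sqrt\zeta\,(1+\mu_i).$$

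The proof is in Appendix A.

**The weights.** For a standard Gaussian $G$, let $\psi(x)=\mathbb E(G-x)_+$. There is an absolute constant $C_0$ such that, for $t\ge1$ and $\mu\ge0$,
$$\psi(t-\mu)\ge t\mu\,\psi(t),\qquad\psi(t-1/t)\le C_0\,\psi(t).\tag{8}$$
For the first inequality, convexity gives $\psi(t-\mu)\ge\mu\Pr(G>t)$. Integrating $\Pr(G>t+y)\le e^{-ty}\Pr(G>t)$ over $y\ge0$ gives $\Pr(G>t)\ge t\psi(t)$. The second inequality follows from $\psi(x)\asymp e^{-x^2/2}/(1+x^2)$ for $x\ge0$.

**Parameters.** Fix, in this order, the constants
$$\nu=\frac{\alpha}{4(2\alpha+d_A)}\min\Big\{\frac{d_B}{4\beta},\frac12\Big\},\quad J=\lceil5R/\nu\rceil,\quad\theta=\tfrac12e^{-16JR},\quad\Lambda=\Lambda(\theta).$$
Then fix a sufficiently small constant $\omega\le1/(4\Lambda L^2)$. The bound on $\epsilon$ is chosen last. Put
$$\eta=\frac{K\epsilon}{450L^2\ell},\qquad\eta_0=\omega\eta.$$
By (7), we can choose side lengths with $h_A^{2\alpha}\asymp h_B^{2\beta}\asymp\eta_0$ and
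$$\max\big\{\Lambda h_A^{2\alpha},\ h_B^{2\beta},\ \|g-\Pi g\|_\infty^2\big\}\le\eta_0.\tag{9}$$
Define $t\ge1$ and $\lambda$ by
$$\psi(t)=\psi(1)\,(K/K_*)^\nu,\qquad\lambda=\frac1{L^2t\,\eta_0\sqrt k}.$$
Then $t\asymp\sqrt{\log(K_*/K)}$ and $N=Mk\lambda\asymp\Psi(K)$.

> **Algorithm 2 (Guided search).**
> 1. If $K<2J$, use one batch of $\lceil K/2\rceil$ values. Otherwise, use $J$ batches of $\lfloor K/(2J)\rfloor$ values each.
> 2. For each batch, compute the scores from $\lceil12N\rceil$ fresh observations and set $w_i=(S_i-t)_+$. Draw each value independently, by choosing $Q_i$ with probability proportional to $w_i$ and then a uniform point of $Q_i$. Skip the batch if the observations run out or all weights vanish.
> 3. For each drawn value $a$, run $CT\big(\eta_0/(\Lambda L^2),\delta/(4K)\big)$ on $P_a$ and $p_B$. All these tests share one fresh observational sample.
> 4. If $K\ge4$, also run Algorithm 1 with $K'=\lfloor K/2\rfloor-1$.
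> 5. Return $A\to B$ if any test rejects, and $A\not\to B$ otherwise.

**Lemma 13 (One batch).** Suppose $p$ is $\eta$-concentrated. With probability at least $1-3\delta^4-\epsilon^\nu$, a given batch contains a value $a$ with $\Delta(a)\ge\eta_0/(\Lambda L^2)$.

*Proof.* Call $Q_i$ *heavy* if $\mathcal E_i\ge\eta_0$, and *light* otherwise. Let $\mathcal H$ index the heavy cubes, and put $Z=\sum_{i\in\mathcal H}\mathcal E_i/\eta_0$. The constants $c_1,c_2,C$ below do not depend on $\omega$.

*Step 1: heavy cubes are informative, and $Z$ is large.* Let $F(a)=\|g(a,\cdot)\|_2^2=p_A(a)^2\Delta(a)$, and let $\bar F_i$ be its average on $Q_i$. Pythagoras' theorem and (9) give
$$\bar F_i-\eta_0\le\mathcal E_i\le\bar F_i.$$
Lemma 3 thus applies to every heavy cube. It shows that $\Delta\ge\eta_0/(\Lambda L^2)$ on at least a fraction $1-\theta$ of that cube.

Now let $Q_i$ meet $\{\Delta>\eta\}$. Then $\sup_{Q_i}F\ge\eta/L^2\ge\eta_0$, and Lemma 3 gives $\bar F_i\ge\eta/(2\Lambda L^2)\ge2\eta_0$. Hence $Q_i$ is heavy and $\mathcal E_i\ge\bar F_i/2$. Since $p$ is $\eta$-concentrated, the values $\bar F_i$ of these cubes sum to at least $M\epsilon/(18L^2)$. Therefore
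$$Z\ge|\mathcal H|,\qquad Z\ge\frac{M\epsilon}{36L^2\eta_0}\ge\frac{M\ell}{\omega K}.\tag{10}$$

*Step 2: the sizes of the parameters.* By (1) and (9), $M\ge\omega^{-d_A/(2\alpha)}K_*$. Since $2\nu\le1$,
$$M\psi(t)^2\ge\psi(1)^2\,\omega^{-d_A/(2\alpha)}K.\tag{11}$$
For small $\epsilon$ we have $K_*\le\ell/\epsilon\le\epsilon^{-2}$. Thus $\psi(t)\ge\psi(1)\epsilon^{2\nu}$ and $t=O(\sqrt{\log(1/\epsilon)})$. Moreover, by (1) and (9),
$$\zeta=\max\{k^{-1/2},\,L^2t\eta_0\}\le\epsilon^{8\nu}.$$
It follows that $\sqrt\zeta/\psi(t)\le C\epsilon^{2\nu}$ and $N\ge1/\zeta\ge\epsilon^{-8\nu}$. Lemma 12 applies and gives
$$c_1\mathcal E_i/\eta_0\le t\mu_i\le\mathcal E_i/\eta_0.$$

*Step 3: Gaussian weights.* Put $\tilde w_i=(\mu_i+G_i-t)_+$. By (8), the sum of the heavy $\tilde w_i$ has mean at least $c_1\psi(t)Z$. The sum of the light ones has mean at most $C_0M\psi(t)$. As functions of $(G_i)$, these sums are $\sqrt{|\mathcal H|}$-Lipschitz and $\sqrt M$-Lipschitz, respectively. Gaussian concentration and $|\mathcal H|\le Z$ give
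$$\Pr\Big(\sum_{i\in\mathcal H}\tilde w_i<\tfrac12c_1\psi(t)Z\Big)\le e^{-c_1^2\psi(t)^2Z/8},$$
$$\Pr\Big(\sum_{i\notin\mathcal H}\tilde w_i>(C_0+1)M\psi(t)\Big)\le e^{-M\psi(t)^2/2}.$$
By (10), (11) and $K\ge\ell/R$, both bounds are at most $\delta^4$ when $\omega$ is small.

*Step 4: actual weights.* By Lemma 12, the expected sum of $|w_i-\tilde w_i|$ is at most $C\sqrt\zeta\,Z$ over heavy cubes, and at most $C\sqrt\zeta\,M$ over light cubes. By Markov's inequality, these sums are at most $c_1\psi(t)Z/4$ and $M\psi(t)$, except with probability $C\epsilon^{2\nu}$. Together with the probability of running out of observations, this is at most $\epsilon^\nu$.

So with probability at least $1-2\delta^4-\epsilon^\nu$, the heavy weight is at least $c_1\psi(t)Z/4$ and the light weight is at most $(C_0+2)M\psi(t)$. By (10), their ratio is then at least
$$x=\frac{c_2\,\ell}{\omega K}.$$

*Step 5: drawing the values.* On this event, each draw succeeds with probability at least $(1-\theta)x/(1+x)$. It therefore fails with probability at most $e^{-f(x)}$, where $f(x)=\log\frac{1+x}{1+\theta x}$.

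The function $f$ is concave, vanishes at zero, and tends to $\log(1/\theta)>16JR$. For small $\omega$ we thus have $f(c_2R/\omega)\ge16JR$. Since $\ell/K\le R$, concavity gives $f(x)\ge16J\ell/K$. A batch has at least $K/(4J)$ draws, so they all fail with probability at most $\delta^4$. ∎

**Proof of Theorem 10.** Algorithm 2 uses at most $K$ experiments, and its scores use $O(N)=O(\Psi(K))$ observations. The shared sample in its third step has size $O(\eta^{-\gamma}\log(K/\delta))$. This is also $O(N)$, because $N\asymp\eta^{-\gamma}M/t$ and $M\ge K_*$ is at least a power of $1/\epsilon$. That step uses $O(K\eta^{-\gamma}\log(K/\delta))$ interventional samples, which is within (6) since $\gamma>1$.

**Error analysis.** The error probabilities of all closeness tests sum to at most $\delta/2$. This settles the case $A\not\to B$, so assume $A\to B$.

Suppose first that $p$ is not $\eta$-concentrated. Lemma 11 gives $\eta>\epsilon/(2L)$, which forces $K\ge4$. Then $K'\ge K/5$, so $u_{K'}\ge9\eta$. By Lemmas 11 and 8, blind search finds an informative value except with probability $\delta^4$.

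Suppose next that $p$ is $\eta$-concentrated. If $K<2J$, then $\ell\le2JR$, so $\epsilon^\nu\le\delta^4$ for small $\epsilon$. By Lemma 13, the single batch fails with probability at most $4\delta^4$. If $K\ge2J$, all batches fail with probability at most
$$(3\delta^4+\epsilon^\nu)^J\le\max\{4\delta^4,\ 4^J\epsilon^{5R}\}\le4\delta^4,$$
where we used $\delta\ge\epsilon^R$. In every case, the total error probability is at most $\delta/2+4\delta^4<\delta$. ∎

### 4.3 Identifying the Full Structure

We return to the setting of JAK, with $d_A=d_B=d$ and $\alpha=\beta$, so that $\kappa=1+3d/(4\beta)$.

**Corollary 14.** Consider identifying the structure among $A\to B$, $B\to A$ and $A\gets U\to B$ with probability at least $2/3$, using at most $K$ experiments on each variable. Here $K_*\asymp\epsilon^{-d/(2\beta+d)}$.

(a) The least sufficient number of observational samples is $0$ for $K\ge CK_*$, and is $\Theta\big((K\epsilon)^{-\kappa}/\sqrt{\log(K_*/K)}\big)$ for $1\le K\le cK_*$.

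(b) Suppose $\Theta(\epsilon^{-\tau})$ observational samples are available. If $\beta\ge3d/4$, the least sufficient $K$ is $1$. If $\beta<3d/4$, it is
$$\Theta\Big(\epsilon^{-(1-\tau/\kappa)}\,\big(\log(1/\epsilon)\big)^{-1/(2\kappa)}\Big).$$

*Proof.* For the upper bounds in (a), test each edge with $\delta=1/6$ using Theorem 9 or 10, and declare confounding if neither edge is found. Identifying the structure also decides whether $A\to B$, so Theorem 4 gives the lower bound.

For (b), one experiment on $A$ is necessary, because all other data have the same law under $A\to B$ and under confounding. We have $\tau\ge\kappa$ exactly when $\beta\ge3d/4$, and then (a) shows that $K=1$ suffices. Otherwise, solve $(K\epsilon)^{-\kappa}\asymp\epsilon^{-\tau}\sqrt{\log(1/\epsilon)}$ for $K$. We have $(K_*\epsilon)^{-\kappa}\asymp\epsilon^{-1-d/(4\beta+2d)}$ and $\tau\ge2$, so the solution is polynomially smaller than $K_*$. Thus $\log(K_*/K)\asymp\log(1/\epsilon)$, and (a) gives both bounds. ∎

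**Remark 15.** Detecting the dependence from observations has minimax exponent $1+d/(2\beta)$ in $1/\epsilon$ (see Kim et al., 2022). Estimating the joint density to squared $L^2$ error $\epsilon$ has exponent $1+d/\beta$. The exponent $1+3d/(4\beta)$ for finding one informative intervention lies halfway between them.

**Remark 16.** The tradeoff has a jump at $K_*$. Increasing the number of experiments by a constant factor, from $cK_*$ to $CK_*$, lowers the observational requirement from order $\epsilon^{-1-d/(4\beta+2d)}$ to zero.

## 5 Conclusion

We determined how far the number of experiments in nonparametric bivariate causal discovery can be reduced. Without smoothness in the cause, testing an edge takes $\Theta(\epsilon^{-1}\log(1/\delta))$ experiments, and observational data do not help. With smoothness, $\Theta(K_*)$ experiments are needed in the absence of observations, and every budget $K\le cK_*$ in the stated range costs $\Theta(\Psi(K))$ observations. The matching bounds cover $\log(1/\delta)=O(\min\{K,\log(1/\epsilon)\})$. Smaller error probabilities and the exact location of the jump remain open. We make no optimality claim for the number of interventional samples.

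## References

- J. Acharya, S. Bhadane, A. Bhattacharyya, S. Kandasamy and Z. Sun. Sample complexity of distinguishing cause from effect. *AISTATS*, 2023.
- E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametric Statistics*, 2018.
- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 1973.
- I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- F. Eberhardt, C. Glymour and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. *UAI*, 2005.
- P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 2010.
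- J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Information Theory*, 2011.
- Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- F. Jamshidi, S. Akbari and N. Kiyavash. Sample complexity of nonparametric closeness testing for continuous distributions and its application to causal discovery with hidden confounding. arXiv:2503.07475, 2025.
- I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. *Annals of Statistics*, 2022.
- R. Kunsch and D. Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890, 2018.
- L. Levin. One-way functions and pseudorandom generators. *STOC*, 1985.
- J. von Kügelgen, P. Rubenstein, B. Schölkopf and A. Weller. Optimal experimental design via Bayesian optimization: active causal structure learning for Gaussian process networks. arXiv:1910.03962, 2019.
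- Y. Wang, M. Liu, X. Sun, W. Wang and Y. Wang. Bayesian intervention optimization for causal discovery. arXiv:2406.10917, 2024.

## Appendix A: Omitted Proofs

**Proof of Proposition 2.** Project $f_1-f_2$ onto piecewise polynomials of degree $r_\beta$ on $k\asymp u^{-d_B/(2\beta)}$ equal cubes. Choose $k$ so that the squared approximation error is at most $u/2$. Let $v$ be the coefficient vector of the projection in an orthonormal basis. Then $v=0$ under the null, and $|v|^2\ge u/2$ under the alternative.

Form two independent empirical estimates $\hat v,\hat v'$, each from $m$ samples of each density. They are unbiased. Since the densities are bounded, their covariance matrices are at most $(C/m)I$. Hence $\langle\hat v,\hat v'\rangle$ has mean $|v|^2$ and variance at most $C(k/m^2+|v|^2/m)$.

Reject when this statistic exceeds $u/4$. By Chebyshev's inequality, $m=O(\sqrt k/u)=O(u^{-\gamma})$ gives error probability at most $1/4$. A majority vote over $O(\log(1/\delta'))$ repetitions completes the proof. ∎

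**Proof of Lemma 3.** Let $a^*$ maximize $F$ on the closure of $Q$, and put $m=\sqrt{F(a^*)}$. The function
$$v(a)=\langle f(a,\cdot),f(a^*,\cdot)\rangle/m$$
lies in $\Sigma(\alpha,2L^3)$ and satisfies $v^2\le F$ and $v(a^*)=m$. Its Taylor polynomial $P$ of degree $r_\alpha$ at $a^*$ has $\sup_Q|P|\ge m$ and $\sup_Q|v-P|\le Ch^\alpha\le Cm/\sqrt\Lambda$.

By the Remez inequality (Brudnyi and Ganzburg, 1973), there is $c_\theta>0$ such that every polynomial of this degree satisfies $|P|\ge c_\theta\sup_Q|P|$ on at least a fraction $1-\theta$ of $Q$. The centers in (b) determine such a polynomial. So, by equivalence of norms and after decreasing $c_\theta$, the same inequality holds at one of them. At all these points,
$$|v|\ge\big(c_\theta-C/\sqrt\Lambda\big)m\ge m/\sqrt\Lambda$$
once $\Lambda$ is large enough. ∎

**Proof of Lemma 11.** Let $E=\{a:\Delta(a)\le\eta\}$. By (5),
$$\eta\ge\mathbb E[\Delta\mathbf 1_E]\ge17\epsilon/(18L),$$
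which proves the first claim. For the second, we use the triangle inequality in two cases.

If $\Delta(a_0)>4\eta$, then $D\ge\eta\ge\Delta$ on $E$. Thus $\mathbb E\min\{D,9\eta\}\ge17\epsilon/(18L)$.

If $\Delta(a_0)\le4\eta$, then $D\le9\eta$ on $E$ and $D\le9\Delta$ outside $E$. By (5),
$$\mathbb E\min\{D,9\eta\}\ge\mathbb ED-9\,\mathbb E[\Delta\mathbf 1_{E^c}]\ge\epsilon/(2L).$$
Since $p_A\le L$, passing to Lebesgue measure loses at most a factor $L$. ∎

**Proof of Lemma 12.** Fix $i$ and omit it from the notation. Put
$$v_j=\mathbb EU_j=N\!\int\phi_jg,\qquad\Gamma_j=\operatorname{Cov}U_j=\mathbb E\widehat\Gamma_j=N\!\int\phi_j\phi_j^\top(p+p_A\otimes p_B).$$
Orthonormality and the bounds on $p$ give
$$\sum_j|v_j|^2=k\lambda^2\mathcal E,\qquad L^{-2}\lambda I\preceq\Gamma_j\preceq2L^2\lambda I.$$
Let $\sigma^2=\sum_j\operatorname{tr}\Gamma_j^2$ and $\sigma_0^2=L^{-4}k\lambda^2$, so that $\sigma_0\le\sigma\le C\sigma_0$. Then $\mu=k\lambda^2\mathcal E/\sigma$ satisfies the stated bounds.

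*The numerator.* Let $T$ be the numerator of $S$, and write $\bar U_j=U_j-v_j$ and $\bar U'_j=U'_j-v_j$. Then $T=\sigma\mu+T_1+T_2$, where
$$T_1=\sum_j\langle v_j,\bar U_j+\bar U'_j\rangle,\qquad T_2=\sum_j\langle\bar U_j,\bar U'_j\rangle.$$
Different cells are independent, so $\mathbb ET_2^2=\sigma^2$ and
$$\mathbb E(T_1/\sigma)^2\le C\lambda\mu/\sigma\le C\mu\zeta.$$

Each coordinate of $\bar U_j$ is a centered Poisson sum of bounded terms, with total intensity $O(\lambda)$. Hence $\mathbb E|\bar U_j|^2\le C\lambda$ and $\mathbb E|\bar U_j|^4\le C(\lambda+\lambda^2)$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E|\langle\bar U_j,\bar U'_j\rangle|^3\le(\mathbb E|\bar U_j|^3)^2\le C\lambda^2(1+\lambda).$$
We now use the mean central limit theorem (Goldstein, 2010). It states that if $V_j$ are independent and centered, with total variance $\sigma^2$, then $\sigma^{-1}\sum_jV_j$ is within Wasserstein-1 distance $\sigma^{-3}\sum_j\mathbb E|V_j|^3$ of a standard Gaussian. This gives a coupling with
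$$\mathbb E|T_2/\sigma-G|\le C(1+1/\lambda)/\sqrt k\le C\zeta.$$

*The denominator.* Let $V=\sum_j\operatorname{tr}(\widehat\Gamma_j\widehat\Gamma'_j)$, so that $\mathbb EV=\sigma^2$. Since $\mathbb E\|\widehat\Gamma_j-\Gamma_j\|_F^2\le C\lambda$, expanding the product gives
$$\operatorname{Var}V\le Ck(\lambda^2+\lambda^3)\le C\zeta^2\sigma_0^4.$$
For $\hat\sigma^2=\max\{V,\sigma_0^2\}$ we have $|\sigma/\hat\sigma-1|\le|V-\sigma^2|/\sigma_0^2$. The right side has $L^2$ norm at most $C\zeta$, and $T/\sigma$ has $L^2$ norm at most $C(1+\mu)$. Since $S=T/\hat\sigma$, the Cauchy–Schwarz inequality gives
$$\mathbb E|S-T/\sigma|\le C\zeta(1+\mu).$$

Adding the three errors gives $\mathbb E|S-\mu-G|\le C\sqrt\zeta\,(1+\mu)$. Scores with different indices $i$ depend on disjoint strips of the Poisson processes. The couplings can therefore be constructed independently, which makes the $G_i$ independent. ∎
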